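# Error estimates for almost every sparsity parameter and global solution of cooperative control problems without Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semilinear elliptic control problems in dimension $n\le3$ with bounded nonnegative distributed controls, an $L^1$ cost of weight $\mu$ and no Tikhonov term. The usual second order and structural assumptions are replaced by a sign condition, called cooperativity: the second derivative of the cost is nonpositive on pairs of nonnegative directions. For almost every $\mu$, every cooperative $L^1$-local solution is bang-bang, satisfies the structural assumption with exponent one and has quadratic growth in $L^1$. For $C^3$ data its switching set is a regular hypersurface. On convex domains with quasi-uniform meshes, such solutions and their states are approximated with order $h$ by piecewise constant controls, and with order $h^2|\log h|^2$ by the variational discretization. If the sign condition holds on the whole admissible set, the global solutions are given, for all but countably many $\mu$, by the superlevel sets of one Lipschitz function, which minimizes a strongly convex functional. In that case $O(\epsilon^{-3})$ state and adjoint solves yield globally $\epsilon$-optimal controls for all $\mu\ge0$ at once.

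**Keywords** optimal control · sparse controls · bang-bang controls · submodularity · global optimization · error estimates

**Mathematics Subject Classification** 35J61 · 49K20 · 49M25 · 90C26

## 1 Introduction

This paper concerns the minimization of $F(u)+\mu\|u\|_{L^1}$ under box constraints, where $F$ depends on the control only through the solution of a semilinear elliptic equation. Casas and Mateos [6] analyzed the finite element approximation of a local solution $\bar u$ under two hypotheses. The first is the coercivity of $F''(\bar u)$, with respect to the linearized state, on an extended critical cone. It gives the order $\sqrt h$ for the states. The second is the structural assumption on the adjoint state, whose relevant part for nonnegative controls is
$$\operatorname{meas}\{x:\ |\bar\varphi(x)+\mu|\le t\}\le Kt^\gamma\quad\forall t>0.\tag{1.1}$$
With both hypotheses and $\gamma=1$, they obtain the order $h$ for piecewise constant controls and $h^2|\log h|^2$ for the variational discretization.

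Both hypotheses concern the unknown solution. So do the structural assumption in [11], the growth conditions under which Jork [17] improved the exponents of [6], and the conditions of [7,8,10], which allow negative curvature if the first order term dominates it. See [13] for recent quantitative second order criteria. Finding a global solution is a further difficulty. The optimality test of [1] requires the adjoint state to be small in terms of a Tikhonov parameter, while the methods of [16,19] rest on complete search or on convex relaxations.

We show that both difficulties can be overcome under the sign condition
$$F''(u)(v,w)\le0\quad\text{for all }v,w\ge0.\tag{1.2}$$
It says that applying the control in one place never makes it less profitable in another. Such problems are in general nonconvex, and the coercivity condition of [6] fails at their solutions whenever the switching set is nonempty. Our results, for controls with $0\le u\le\beta$, are of two kinds.

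*Local solutions.* There is a null set of parameters $\mu$ outside of which every $L^1$-local solution that satisfies (1.2) near its switching set also satisfies (1.1) with $\gamma=1$ and has quadratic growth in $L^1$. For $C^3$ data, $\nabla\bar\varphi$ does not vanish on the switching set (Theorem 3). In the finite element setting of [6], the best orders obtained there follow (Theorem 4). No datum other than the scalar $\mu$ is varied.

*Global solutions.* Suppose that (1.2) holds for all admissible controls. Then one Lipschitz function $\Phi$ describes the whole solution path (Theorem 1). For every $\mu\ge0$, the discrete global solutions are enclosed between two nearby level sets of $\Phi$ (Theorem 5). Moreover, $\Phi$ solves a strongly convex problem, and an explicit iteration solves the control problem globally at polynomial cost (Theorems 6 and 7).

Lemma 1 gives conditions on the data alone that imply (1.2). They cover concave costs with linear equations, as in some of the optimal source problems of [5], and the tracking of high targets under saturating absorption by controls acting away from the boundary. For these problems nothing is assumed about the solution, and we know of no earlier result that gives the above orders in that generality. Tracking problems with a linear state equation do not satisfy (1.2), and we prove nothing about them.

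Several tools come from other fields. Condition (1.2) is submodularity, and the monotone dependence of minimizers on a parameter goes back to Topkis [22]. The convex extension of a submodular function is due to Lovász [20]. The relation between its quadratic regularization and parametric minimization appears in [14,9,2]. Concavity and submodularity of semilinear solution operators were used in [4] to build cutting planes for integer controls. In finite dimensions, second order conditions are known to hold for almost all linear perturbations [21]; here the order structure makes one parameter sufficient. Our regularity argument combines an idea of Bates [3] with the use of ordered families of solutions, as for the obstacle problem in [12].

Section 2 contains the assumptions and examples. The comparison principle is proved in Section 3 and applied to local solutions in Section 4; a lemma of Sard type needed there is proved in Appendix A. Sections 5 and 6 treat the discretization and its error. Section 7 is devoted to the computation of global solutions.

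## 2 Main assumptions and auxiliary results

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$. The controls act in a nonempty open set $\omega\subset\Omega$ and are extended by zero. The case $\omega=\Omega$ is that of [6]. We write $\|\cdot\|_p$ for $L^p$ norms, $|\cdot|$ for Lebesgue measure, and $\vee$, $\wedge$ for the pointwise maximum and minimum. For $\beta>0$ and $\mu\in\mathbb R$ consider
$$\min_{u\in U_{\rm ad}}J_\mu(u)=F(u)+\mu j(u),\qquad U_{\rm ad}=\{u\in L^\infty(\omega):0\le u\le\beta\},\tag{P$_\mu$}$$
where $F(u)=\int_\Omega L(x,y_u)\,dx$, $j(u)=\int_\omega u\,dx$ and
$$Ay_u+f(x,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma.$$
The following hypotheses, which are those of [6], hold throughout.

**(A1)** $Ay=-\sum_{i,k}\partial_k(a_{ik}\partial_iy)$ is uniformly elliptic, with $a_{ik}\in C^{0,1}(\bar\Omega)$.

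**(A2)** $f$ is measurable in $x$ and $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, uniformly in $x$.

**(A3)** $L$ is measurable in $x$ and $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$. The derivatives $L_y$ and $L_{yy}$ have the boundedness and continuity properties required in (A2).

We recall some facts from [6, Section 2]. If admissible controls converge weakly\*, their states converge uniformly. The functional $F$ is of class $C^2$ on $L^2(\Omega)$, and
$$F'(u)v=\int_\Omega\varphi_uv\,dx,\qquad F''(u)(v,w)=\int_\Omega\big(L_{yy}(x,y_u)-\varphi_uf_{yy}(x,y_u)\big)z_{u,v}z_{u,w}\,dx.\tag{2.1}$$
Here $z_{u,v},\varphi_u\in H_0^1(\Omega)$ solve $Az+f_y(x,y_u)z=v$ and $A^*\varphi+f_y(x,y_u)\varphi=L_y(x,y_u)$, respectively.

Uniformly for $u\in U_{\rm ad}$, we have $\|z_{u,v}\|_2\le C\|v\|_1$, and $y_u,\varphi_u$ are bounded in $W^{2,p}(\Omega)$ for every $p<\infty$. Hence there are $M,\ell>0$ with
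$$|\varphi_u(x)|\le M,\qquad|\varphi_u(x)-\varphi_u(x')|\le\ell|x-x'|\qquad\forall x,x'\in\bar\Omega,\ u\in U_{\rm ad}.\tag{2.2}$$
Subtracting two adjoint equations gives $\|\varphi_u-\varphi_v\|_\infty\le C\|y_u-y_v\|_2$. Together with [6, Lemma 1], this yields $C_0>0$ such that
$$\|y_u-y_v\|_2+\|\varphi_u-\varphi_v\|_\infty\le C_0\min\{\|u-v\|_1,\|u-v\|_{H^{-1}(\Omega)}\}\quad\forall u,v\in U_{\rm ad}.\tag{2.3}$$

**Definition 1** A *local solution* of (P$_\mu$) is a control $\bar u\in U_{\rm ad}$ that minimizes $J_\mu$ over the admissible controls in some $L^1$ ball centered at $\bar u$. We denote its state and adjoint state by $\bar y$ and $\bar\varphi$, and put
$$\bar\psi=-\bar\varphi-\mu,\qquad\Sigma=\{x\in\omega:\bar\psi(x)=0\},\qquad O_\tau=\{x\in\omega:|\bar\psi(x)|<\tau\}.$$
We call $\bar\psi$ the switching function and $\Sigma$ the switching set.

This notion includes the strong local minimizers of [6]. The first order conditions read
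$$\bar u=\beta\ \text{ a.e. where }\bar\psi>0,\qquad\bar u=0\ \text{ a.e. where }\bar\psi<0.\tag{2.4}$$

**Definition 2** Let $u_0\in U_{\rm ad}$ and let $O\subset\omega$ be open. The *face* through $u_0$ with *free set* $O$ is $U=\{u\in U_{\rm ad}:u=u_0\text{ in }\omega\setminus O\}$. It is *cooperative* if $F''(u)(v,w)\le0$ for all $u\in U$ and all nonnegative $v,w\in L^\infty(O)$. A local solution $\bar u$ is *cooperative* if, for some $\tau>0$, the face through $\bar u$ with free set $O_\tau$ is cooperative.

The next two hypotheses are used only where they are mentioned.

**(A4)** $U_{\rm ad}$ is a cooperative face, with free set $\omega$.

**(A5)** $a_{ik}\in C^3(\Omega)$ and $f,L\in C^3(\Omega\times\mathbb R)$.

Under (A4), every local solution is cooperative, for every $\mu$. By the comparison principle for the state equation, the graphs of all admissible states lie in $R=\{(x,y):y_0(x)\le y\le y_\beta(x)\}$, where $y_0$ and $y_\beta$ are the states of the controls $0$ and $\beta\chi_\omega$.

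**Lemma 1** *Each of the following conditions implies (A4).*

*(a) $L_{yy}\le0$ and $f_{yy}=0$ in $R$.*

*(b) $L_{yy}\le0$, $L_y\le0$ and $f_{yy}\le0$ in $R$.*

*(c) $\bar\omega\subset\Omega$, $f_{yy}\le-c_0<0$ in $R$, and $L=\frac12(y-y_d)^2$ with $y_d\in L^\infty(\Omega)$ and $y_d\ge y_\beta+t_0$. Here $t_0$ is a constant depending only on $\Omega,\omega,A,f,\beta$.*

*Proof* Let $u\in U_{\rm ad}$ and $v,w\ge0$. By the maximum principle, $z_{u,v}$ and $z_{u,w}$ are nonnegative, and in case (b) $\varphi_u\le0$. So the integrand of $F''$ in (2.1) is nonpositive in cases (a) and (b).

In case (c), let $b=\sup_Rf_y$ and let $\zeta\in H_0^1(\Omega)$ solve $A^*\zeta+b\zeta=1$. Then $-\varphi_u\ge t_0\zeta>0$ in $\Omega$. Fix a closed ball $B\subset\Omega$. The Green function of $A+b$ has a positive lower bound $c$ on $B\times\bar\omega$, so $z_{u,v}\ge c\|v\|_1$ in $B$. Therefore
$$F''(u)(v,w)\le\Big(C-t_0c_0c^2\int_B\zeta\,dx\Big)\|v\|_1\|w\|_1,$$
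with $C$ independent of $y_d$. It suffices to take $t_0$ large. ∎

Without (A4), a strict sign of the second derivative at the solution is enough.

**Lemma 2** *A local solution $\bar u$ is cooperative if there are $\delta,\tau>0$ such that $F''(\bar u)(v,w)\le-\delta\|v\|_1\|w\|_1$ for all nonnegative $v,w\in L^\infty(O_\tau)$.*

*Proof* The directions $(\beta-\bar u)\chi_\Sigma$ and $-\bar u\chi_\Sigma$ are feasible and have constant sign, and $J_\mu'(\bar u)$ vanishes on them. Local optimality gives $F''(\bar u)(v,v)\ge0$ for both, so both are zero. Thus $|\Sigma|=0$, and $|O_t|\to0$ as $t\to0$.

Consequently $\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty\to0$, uniformly for $u$ in the face through $\bar u$ with free set $O_t$. Since $\|z_{u,v}-z_{\bar u,v}\|_2\le C\|y_u-\bar y\|_\infty\|v\|_1$, formula (2.1) gives
$$|F''(u)(v,w)-F''(\bar u)(v,w)|\le\delta\|v\|_1\|w\|_1$$
on this face when $t$ is small. ∎

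*Remark 1* Assumption (A4) does not make local solutions global. For $f=0$ and $L=-y^2/2$, the control $0$ is a local solution for every $\mu>0$, but it is not global for small $\mu$.

*Remark 2* Let $\omega=\Omega$ and $\mu>0$. A cooperative solution with $\Sigma\ne\emptyset$ never satisfies the second order condition [6, (3.8)]. Indeed, let $B$ be a small ball centered on $\Sigma$, and let $v$ be a nonzero one of the functions $(\beta-\bar u)\chi_B$ and $-\bar u\chi_B$. Then $J_\mu'(\bar u)v\le\sup_B|\bar\psi|\,\|v\|_1$ and $\|z_{\bar u,v}\|_1\ge c\|v\|_1$. So $v$ lies in the extended critical cone of [6], whereas $F''(\bar u)(v,v)\le0$.

*Remark 3* Suppose that $L_y\le0$ everywhere and $\mu>0$, and allow a negative lower bound for the controls. Then $\varphi_u\le0$, and the cost decreases strictly along the segment from $u$ to $u\vee0$ unless $u\ge0$. Hence the problem with signed controls has the same local and global solutions as (P$_\mu$).

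## 3 Comparison principle and the path of minimizers

In this section $U$ is a cooperative face with nonempty free set $O$. By weak\* compactness, $J_\mu$ attains its minimum on $U$. Every minimizer satisfies (2.4) in $O$.

**Lemma 3** *For $u,v\in U$,*
$$u\le v\ \Longrightarrow\ \varphi_u\ge\varphi_v\text{ in }O,\tag{3.1}$$
$$F(u\vee v)+F(u\wedge v)\le F(u)+F(v).\tag{3.2}$$

*Proof* If $u\le v$ and $w\in L^\infty(O)$ is nonnegative, then
$$\int_O(\varphi_v-\varphi_u)w\,dx=\int_0^1F''(u+s(v-u))(v-u,w)\,ds\le0.$$
The adjoint states are continuous, so (3.1) follows. For arbitrary $u,v\in U$, put $w=(v-u)^+$. By (3.1),
$$F(u\vee v)-F(u)=\int_0^1\!\!\int_O\varphi_{u+sw}w\,dx\,ds\le\int_0^1\!\!\int_O\varphi_{(u\wedge v)+sw}w\,dx\,ds=F(v)-F(u\wedge v).\qquad∎$$

We call $\tilde F:U_{\rm ad}\to\mathbb R$ an *$\varepsilon$-approximation* of $F$ if
$$|(\tilde F-F)(u)-(\tilde F-F)(v)|\le\varepsilon\|u-v\|_1\quad\forall u,v\in U_{\rm ad}.$$
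No sign condition is imposed on $\tilde F$.

**Lemma 4** *Let $\tilde F$ be an $\varepsilon$-approximation of $F$, with $\varepsilon\ge0$, and put $\tilde J=\tilde F+\tilde\mu j$. Let $u,\tilde u\in U$ satisfy $J_\mu(u)\le J_\mu(v)$ and $\tilde J(\tilde u)\le\tilde J(v)$ for both $v=u\vee\tilde u$ and $v=u\wedge\tilde u$. Then*
$$\tilde\mu>\mu+\varepsilon\ \Longrightarrow\ \tilde u\le u,\qquad\tilde\mu<\mu-\varepsilon\ \Longrightarrow\ \tilde u\ge u.$$

*Proof* Put $d=\|(\tilde u-u)^+\|_1$ and $d'=\|(u-\tilde u)^+\|_1$. The hypotheses and (3.2) give
$$-\mu d\le F(u\vee\tilde u)-F(u)\le F(\tilde u)-F(u\wedge\tilde u)\le(\varepsilon-\tilde\mu)d,$$
$$-(\tilde\mu+\varepsilon)d'\le F(u\vee\tilde u)-F(\tilde u)\le F(u)-F(u\wedge\tilde u)\le-\mu d'.$$
Hence $d=0$ in the first case and $d'=0$ in the second. ∎

**Theorem 1** *There is a function $\Phi:O\to[-M,M]$, Lipschitz with constant $\ell$, such that for every $\mu\in\mathbb R$ every minimizer $u$ of $J_\mu$ on $U$ satisfies*
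$$\beta\chi_{\{\Phi>\mu\}}\le u\le\beta\chi_{\{\Phi\ge\mu\}}\quad\text{a.e. in }O.\tag{3.3}$$
*Both bounds are attained by minimizers. In particular, the minimizer is unique for all but countably many $\mu$.*

*Proof* For each $\mu$ choose a minimizer $u_\mu$ and put $\psi_\mu=-\varphi_{u_\mu}-\mu$. If $\mu<\mu'$, Lemma 4 with $\tilde F=F$ gives $u_\mu\ge u_{\mu'}$. Then (3.1) implies
$$\psi_\mu-\psi_{\mu'}\ge\mu'-\mu\quad\text{in }O.\tag{3.4}$$
Define $\Phi(x)=\sup\{\mu:\psi_\mu(x)\ge0\}$. By (2.2), $|\Phi|\le M$. Letting one of the parameters in (3.4) tend to $\Phi(x)$, we obtain
$$\psi_\mu(x)\ge\Phi(x)-\mu\ \text{ if }\Phi(x)>\mu,\qquad\psi_\mu(x)\le\Phi(x)-\mu\ \text{ if }\Phi(x)<\mu.\tag{3.5}$$
If $\Phi(x)>\Phi(x')$, take $\mu$ strictly between these values. Then
$$\Phi(x)-\Phi(x')\le\psi_\mu(x)-\psi_\mu(x')\le\ell|x-x'|.$$

By (3.5) and (2.4), $u_\mu$ satisfies (3.3). Hence, as $t\searrow0$, the controls $u_{\mu+t}$ and $u_{\mu-t}$ converge in $L^1(O)$ to the lower and the upper bound in (3.3), respectively. By continuity these limits minimize $J_\mu$. Any minimizer of $J_\mu$ lies between $u_{\mu+t}$ and $u_{\mu-t}$ by Lemma 4, so it satisfies (3.3). Finally, only countably many level sets of $\Phi$ have positive measure. ∎

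We keep the notation $u_\mu$ and define
$$\Theta_\mu(t)=|\{x\in O:|\Phi(x)-\mu|\le t\}|,\qquad K_\mu=\sup_{t>0}\frac{\Theta_\mu(t)}t.$$
The function $\mu\mapsto K_\mu/2$ is the centered maximal function of the image of Lebesgue measure under $\Phi$. Fubini's theorem and the one-dimensional Hardy–Littlewood inequality give
$$\int_{\mathbb R}\Theta_\mu(t)\,d\mu=2t|O|,\qquad|\{\mu:K_\mu>s\}|\le\frac{4|O|}s\qquad\forall t,s>0.\tag{3.6}$$

**Theorem 2** *For almost every $\mu$ we have $K_\mu<\infty$. Whenever $K_\mu<\infty$, the minimizer $\bar u$ of $J_\mu$ on $U$ is unique, and*
$$|\{x\in O:|\bar\varphi(x)+\mu|\le t\}|\le K_\mu t\quad\forall t>0,\tag{3.7}$$
$$J_\mu(u)\ge J_\mu(\bar u)+\frac1{8\beta K_\mu}\|u-\bar u\|_1^2\quad\forall u\in U.\tag{3.8}$$
*Conversely, if (3.8) holds for some $\bar u\in U$ with any positive constant in place of $1/(8\beta K_\mu)$, then $K_\mu<\infty$.*

*Proof* The first assertion follows from (3.6). Let $K_\mu<\infty$. Then $|\{\Phi=\mu\}|=0$, so the minimizer is unique. By (3.5), $|\Phi-\mu|\le|\bar\varphi+\mu|$ in $O$, which proves (3.7).

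By (3.3), $|j(u_{\mu-t})-j(\bar u)|\le\beta K_\mu|t|$ for all $t\in\mathbb R$. For $v\in U$ we therefore have
$$\begin{aligned}J_\mu(v)&=J_{\mu-t}(v)+tj(v)\ge J_\mu(u_{\mu-t})+t\big(j(v)-j(u_{\mu-t})\big)\\&\ge J_\mu(\bar u)+t\big(j(v)-j(\bar u)\big)-\beta K_\mu t^2.\end{aligned}$$
Maximizing over $t$ gives $J_\mu(v)-J_\mu(\bar u)\ge(j(v)-j(\bar u))^2/(4\beta K_\mu)$. We apply this to $u\vee\bar u$ and $u\wedge\bar u$ and use (3.2):
$$\begin{aligned}J_\mu(u)-J_\mu(\bar u)&\ge[J_\mu(u\vee\bar u)-J_\mu(\bar u)]+[J_\mu(u\wedge\bar u)-J_\mu(\bar u)]\\&\ge\frac{\|(u-\bar u)^+\|_1^2+\|(\bar u-u)^+\|_1^2}{4\beta K_\mu}.\end{aligned}$$
This implies (3.8).

Conversely, assume quadratic growth with constant $\kappa>0$. For $v=u_{\mu\pm2t}$, optimality gives
$$\kappa\|v-\bar u\|_1^2\le J_\mu(v)-J_\mu(\bar u)\le2t\|v-\bar u\|_1.$$
Hence $\beta\Theta_\mu(t)\le\|u_{\mu-2t}-u_{\mu+2t}\|_1\le4t/\kappa$. ∎

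Under (A4) we may take $U=U_{\rm ad}$, and Theorems 1 and 2 then describe the global solutions of (P$_\mu$).

## 4 Bang-bang structure and quadratic growth of local solutions

Local solutions for different parameters need not be ordered. We will split them into countably many ordered families. Their regularity then follows from the next lemma, which is proved in Appendix A. It requires no continuity with respect to $\mu$.

**Lemma 5** *Let $B\subset\mathbb R^n$, $n\le3$, be a closed ball and let $I\subset\mathbb R$. Let $\{\psi_\mu\}_{\mu\in I}$ be bounded in $C^3(B)$, and let $x_\mu\in B$ satisfy $\psi_\mu(x_\mu)=0$ and $\nabla\psi_\mu(x_\mu)=0$. Suppose that*
$$\psi_\mu(x_{\mu'})\ge\mu'-\mu,\qquad\psi_{\mu'}(x_\mu)\le-(\mu'-\mu)\qquad\text{for all }\mu<\mu'\text{ in }I.\tag{4.1}$$
*Then $I$ has measure zero.*

**Theorem 3** *Under (A1)–(A3) there is a set $N\subset\mathbb R$ of measure zero such that, for $\mu\notin N$, every cooperative local solution $\bar u$ of (P$_\mu$) has the following properties.*

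*(i) It is bang-bang, and there is $K>0$ with $|\{x\in\omega:|\bar\varphi(x)+\mu|\le t\}|\le Kt$ for all $t>0$.*

*(ii) There are $\kappa,\rho>0$ such that*
$$J_\mu(u)\ge J_\mu(\bar u)+\kappa\|u-\bar u\|_1^2\tag{4.2}$$
*for all $u\in U_{\rm ad}$ with $\|u-\bar u\|_1\le\rho$ or $\|y_u-\bar y\|_\infty\le\rho$.*

*(iii) If (A5) holds, then $\nabla\bar\varphi\ne0$ on $\Sigma$. Thus $\Sigma$ is empty or a $C^3$ hypersurface in $\omega$.*

*Under (A4), these conclusions hold for all local solutions with $\mu\notin N$.*

*Proof* *Step 1: countably many faces.* For a polynomial $q$ with rational coefficients and a rational number $\tau>0$, let
$$U(q,\tau)=\{u\in U_{\rm ad}:u=\beta\text{ where }q\ge2\tau,\ \ u=0\text{ where }q\le-2\tau\}.$$
This is a face with free set $O=\{x\in\omega:|q(x)|<2\tau\}$. Let $\mathcal F$ be the countable family of those faces $U(q,\tau)$ that are cooperative.

Let $\bar u$ be a cooperative local solution. Given $\tau$, choose $q$ with $\|q-\bar\psi\|_\infty<\tau$. By (2.4),
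$$\bar u\in U(q,\tau),\qquad O_\tau\subset O\subset O_{3\tau}.\tag{4.3}$$
In particular, $U(q,\tau)\in\mathcal F$ whenever $\tau$ is small enough.

*Step 2: countably many ordered families.* Take $U\in\mathcal F$ with free set $O$, an integer $k\ge1$, and an element $w$ of a fixed countable dense subset of $L^1(\omega)$. Consider the family of pairs $(\mu,u)$ such that

- $u\in U$ and $\|u-w\|_1\le1/k$;
- $u$ minimizes $J_\mu$ over the admissible controls at $L^1$ distance at most $2/k$ from $u$;
- the switching set of $u$ is contained in $O$.

By Step 1, every cooperative local solution, together with its parameter, belongs to one of these countably many families.

Let $(\mu,u)$ and $(\mu',u')$ belong to the same family, with $\mu<\mu'$. Denote their switching functions and sets by $\psi,\psi'$ and $\Sigma,\Sigma'$. The controls $u\vee u'$ and $u\wedge u'$ are within distance $2/k$ of both $u$ and $u'$. Lemma 4 gives $u\ge u'$, and (3.1) gives $\psi-\psi'\ge\mu'-\mu$ in $O$. Therefore
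$$\psi\ge\mu'-\mu\ \text{ on }\Sigma',\qquad\psi'\le-(\mu'-\mu)\ \text{ on }\Sigma.\tag{4.4}$$
In particular, $\Sigma$ and $\Sigma'$ are disjoint. It follows that only countably many parameters admit a cooperative local solution with $|\Sigma|>0$. We call this countable set $N_0$.

*Step 3: proof of (i) and (ii).* For each $U\in\mathcal F$ with nonempty free set, Theorem 2 provides the null set $\{\mu:K_\mu=\infty\}$. Let $N_1$ be the union of these sets.

Let $\mu\notin N_0\cup N_1$ and let $\bar u$ be a cooperative local solution. Since $|\Sigma|=0$, it is bang-bang, and $|O_{3\tau}|\to0$ as $\tau\to0$. The face in (4.3) has $L^1$ diameter at most $\beta|O_{3\tau}|$. So we can fix $\tau$ and $q$ such that $U=U(q,\tau)\in\mathcal F$ and $\bar u$ minimizes $J_\mu$ on all of $U$.

Now (3.7) and (4.3) give the estimate in (i) for $t<\tau$, and hence for all $t$ after enlarging $K$. By (3.8), there is $c>0$ with
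$$J_\mu(v)\ge J_\mu(\bar u)+c\|v-\bar u\|_1^2\quad\forall v\in U.\tag{4.5}$$
Both statements are trivial if $O=\emptyset$.

Let $u\in U_{\rm ad}$ satisfy $\|u-\bar u\|_1\le\rho_0:=\tau/(2C_0)$. Define $\hat u\in U$ by $\hat u=u$ in $O$ and $\hat u=\bar u$ elsewhere. By (2.3), the adjoint states of the controls on the segment from $\hat u$ to $u$ differ from $\bar\varphi$ by at most $\tau/2$. In $\omega\setminus O$ we have $(\bar\varphi+\mu)(u-\bar u)\ge\tau|u-\bar u|$. Integrating $J_\mu'$ along the segment gives
$$J_\mu(u)-J_\mu(\hat u)\ge\frac\tau2\|u-\hat u\|_1\ge\frac\tau{2\rho_0}\|u-\hat u\|_1^2.$$
Adding (4.5) for $v=\hat u$ proves (4.2) in the $L^1$ ball of radius $\rho_0$.

It remains to see that this ball contains all admissible controls whose states are close enough to $\bar y$. If $y_{u_k}\to\bar y$ uniformly, every weak\* limit point of $\{u_k\}$ has the state $\bar y$, and so equals $\bar u$. As $\bar u$ is bang-bang,
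$$\|u_k-\bar u\|_1=\int_{\{\bar u=0\}}u_k\,dx+\int_{\{\bar u=\beta\}}(\beta-u_k)\,dx\to0.$$
This proves (ii).

*Step 4: proof of (iii).* The admissible states are bounded in $C^{1,1/2}(\bar\Omega)$. Under (A5), $f_y(\cdot,y_u)$ and $L_y(\cdot,y_u)$ are therefore locally bounded in $C^{1,1/2}$. By interior Schauder theory [15, Chapters 6 and 9], the adjoint states are bounded in $C^3(B)$ for every closed ball $B\subset\omega$.

Fix a family from Step 2 and such a ball with rational center and radius. Let $I$ be the set of those $\mu$ for which the family contains a pair $(\mu,u)$ whose switching function vanishes, together with its gradient, at some point of $B$. Then $I\subset[-M,M]$. For each $\mu\in I$ choose one such pair and one such point. By (4.4), Lemma 5 applies, so $|I|=0$.

Let $N_2$ be the union of these countably many null sets, with $N_2=\emptyset$ if (A5) does not hold. The theorem holds with $N=N_0\cup N_1\cup N_2$. ∎

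*Remark 4* Exceptional parameters cannot be avoided. If $f=0$ and $L$ is linear in $y$, then (A4) holds and $\varphi_u$ is a fixed function. It may equal $-\mu$ on an open set, and then (i)–(iii) all fail for this $\mu$.

## 5 Numerical approximation of the control problem (P$_\mu$)

We use the setting of [6, Section 4]. The domain $\Omega$ is now convex, and $\{\mathcal T_h\}$ is a quasi-uniform family of triangulations, of mesh size $h$, of polytopes $\Omega_h\subset\Omega$. Their boundary nodes lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\partial\Omega_h$, so that $|\Omega\setminus\Omega_h|\le Ch^2$.

Let $y_h(u)$ be the continuous piecewise linear Galerkin approximation of $y_u$, vanishing outside $\Omega_h$, and let $F_h(u)=\int_{\Omega_h}L(x,y_h(u))\,dx$. Then $F_h'(u)v=\int_\Omega\varphi_h(u)v\,dx$, where $\varphi_h(u)$ is the discrete adjoint state. For small $h$ and all $u\in U_{\rm ad}$,
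$$\|y_h(u)-y_u\|_2\le Ch^2,\qquad\|\varphi_h(u)-\varphi_u\|_\infty\le Ch^2|\log h|^2.\tag{5.1}$$
The first estimate is in [6, Lemma 3]. The second is derived from that lemma in the proof of [6, Theorem 9], by an argument that uses only the admissibility of the control.

We consider two discretizations.

- For *piecewise constant controls*, $\pi_hu$ is the mean of $u$ on each set $T\cap\omega$, $T\in\mathcal T_h$, and is zero in $\omega\setminus\Omega_h$.
- For the *variational discretization*, $\pi_h$ is the identity.

In both cases we put $U_{h,\rm ad}=\pi_hU_{\rm ad}$ and consider, for $\mu\ge0$,
$$\min_{u_h\in U_{h,\rm ad}}J_{\mu,h}(u_h)=F_h(u_h)+\mu j(u_h).\tag{P$_{\mu,h}$}$$
To compare both problems on the same set, let $\tilde F_h(u)=F_h(\pi_hu)$. Its gradient in $L^2(\omega)$ is $\tilde\varphi_h(u)=\pi_h\varphi_h(\pi_hu)$. Since $j(\pi_hu)\le j(u)$,
$$J_{\mu,h}(\pi_hu)\le\tilde F_h(u)+\mu j(u)\quad\forall u\in U_{\rm ad},\quad\text{with equality on }U_{h,\rm ad}.\tag{5.2}$$

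**Lemma 6** *There is $C_1>0$ with the following property. Put $\varepsilon_h=C_1h$ for piecewise constant controls and $\varepsilon_h=C_1h^2|\log h|^2$ for the variational discretization. Then, for small $h$,*
$$\|\tilde\varphi_h(u)-\varphi_u\|_{L^\infty(\omega)}\le\varepsilon_h\quad\forall u\in U_{\rm ad}.\tag{5.3}$$
*Consequently, $\tilde F_h$ is an $\varepsilon_h$-approximation of $F$.*

*Proof* For the variational discretization, (5.3) is contained in (5.1). In the other case write
$$\tilde\varphi_h(u)-\varphi_u=\pi_h\big(\varphi_h(\pi_hu)-\varphi_{\pi_hu}\big)+\pi_h(\varphi_{\pi_hu}-\varphi_u)+(\pi_h\varphi_u-\varphi_u).$$
The first term is estimated by (5.1). The third is at most $\ell h$ in $\Omega_h$. Outside $\Omega_h$ it equals $\varphi_h(u)-\varphi_u$, so (5.1) applies again.

For the second term, let $\zeta\in H_0^1(\Omega)$ have mean $\zeta_T$ on $T$. By the Poincaré inequality,
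$$\int_\omega(u-\pi_hu)\zeta\,dx=\sum_T\int_{T\cap\omega}(u-\pi_hu)(\zeta-\zeta_T)\,dx+\int_{\omega\setminus\Omega_h}u\zeta\,dx\le Ch\|\zeta\|_{H^1(\Omega)}.$$
So the second term is $O(h)$ by (2.3). The last assertion follows by integrating (5.3) along segments. ∎

## 6 Error estimates for the optimal controls and states

For a discrete control $\bar u_h$ we write $\bar y_h=y_h(\bar u_h)$ and $\bar\varphi_h=\varphi_h(\bar u_h)$.

**Theorem 4** *Let $\mu>0$, $\mu\notin N$, and let $\bar u$ be a cooperative local solution of (P$_\mu$), with $\rho$ as in Theorem 3. For small $h$, the functional $J_{\mu,h}$ has minimizers on $\{u_h\in U_{h,\rm ad}:\|u_h-\bar u\|_1\le\rho\}$. Each such minimizer $\bar u_h$ is a local solution of (P$_{\mu,h}$) and satisfies*
$$\|\bar u_h-\bar u\|_1+\|\bar y_h-\bar y\|_2+\|\bar\varphi_h-\bar\varphi\|_\infty\le C\varepsilon_h,\tag{6.1}$$
*with $C$ independent of $h$. If moreover $\omega=\Omega$ and (A5) holds, then $\bar u_h=\bar u$ at almost every point whose distance to $\Sigma$ exceeds $C\varepsilon_h$.*

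*Proof* By (2.4) and (2.2), $\pi_h\bar u=\bar u$ a.e. outside $\{|\bar\psi|\le\ell h\}\cup(\Omega\setminus\Omega_h)$. So $\|\pi_h\bar u-\bar u\|_1\le Ch$ by Theorem 3(i). The set in the statement is therefore nonempty for small $h$. It is weakly compact in $L^2(\omega)$, and $J_{\mu,h}$ is weakly continuous, so minimizers exist.

By optimality and (5.2),
$$\tilde F_h(\bar u_h)+\mu j(\bar u_h)\le J_{\mu,h}(\pi_h\bar u)\le\tilde F_h(\bar u)+\mu j(\bar u).$$
Combining this with (4.2) and Lemma 6, we obtain
$$\kappa\|\bar u_h-\bar u\|_1^2\le J_\mu(\bar u_h)-J_\mu(\bar u)\le\varepsilon_h\|\bar u_h-\bar u\|_1.$$
Now (6.1) follows from (2.3) and (5.1). For small $h$ the ball constraint is inactive, so $\bar u_h$ is a local solution.

The discrete first order conditions give $\bar u_h=\beta$ where $\tilde\varphi_h(\bar u_h)+\mu<0$, and $\bar u_h=0$ where this function is positive. By (5.3), (2.3) and (6.1), $\|\tilde\varphi_h(\bar u_h)-\bar\varphi\|_{L^\infty(\omega)}\le C\varepsilon_h$. Hence $\bar u_h=\bar u$ a.e. in $\{|\bar\psi|>C\varepsilon_h\}$.

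Finally, let $\omega=\Omega$ and assume (A5). Since $\bar\psi=-\mu$ on $\Gamma$, the set $\Sigma$ is compact, and $\nabla\bar\psi\ne0$ on it. Thus, for small $t$, the set $\{|\bar\psi|\le t\}$ lies within distance $Ct$ of $\Sigma$. ∎

For global solutions there is an estimate that holds for every parameter. In the rest of the paper we assume (A4), and $\Phi$, $\Theta_\mu$ and $K_\mu$ refer to the face $U_{\rm ad}$.

**Theorem 5** *Assume (A4). There are $h_0,C>0$, independent of $\mu$, such that the following holds for all $h<h_0$ and $\mu\ge0$. Every global solution $\bar u_h$ of (P$_{\mu,h}$) satisfies*
$$\beta\chi_{\{\Phi>\mu+\varepsilon_h\}}\le\bar u_h\le\beta\chi_{\{\Phi\ge\mu-\varepsilon_h\}}\quad\text{a.e. in }\omega.\tag{6.2}$$
*For every global solution $\bar u$ of (P$_\mu$),*
$$\|\bar u_h-\bar u\|_1\le\beta\Theta_\mu(\varepsilon_h),\qquad\|\bar y_h-\bar y\|_2\le C_0\beta\Theta_\mu(\varepsilon_h)+Ch^2.\tag{6.3}$$
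*Here $\Theta_\mu(\varepsilon_h)\le K_\mu\varepsilon_h$ and $\int_{\mathbb R}\Theta_\mu(\varepsilon_h)\,d\mu=2|\omega|\varepsilon_h$.*

*Proof* By (5.2), $\bar u_h$ minimizes $\tilde F_h+\mu j$ on $U_{\rm ad}$. Lemmas 4 and 6 give $u_{\mu+t}\le\bar u_h\le u_{\mu-t}$ for every $t>\varepsilon_h$. Using (3.3) and letting $t\searrow\varepsilon_h$ proves (6.2). The control $\bar u$ lies between the same bounds, so (6.3) follows from (2.3) and (5.1). The last statement follows from the definition of $K_\mu$ and (3.6). ∎

*Remark 5* The discrete problem need not be cooperative, so no discrete maximum principle is required. Lemma 4 also encloses the exact solution. Every global solution of (P$_\mu$) lies between any two discrete global solutions with parameters $\mu'>\mu+\varepsilon_h$ and $0\le\mu''<\mu-\varepsilon_h$.

*Remark 6* The computations in [6] use a Tikhonov term with a decreasing weight $\nu$. Adding $\frac\nu2\|\pi_hu\|_2^2$ to $\tilde F_h$ changes its gradient by at most $\nu\beta$. Theorems 4 and 5 therefore hold for the regularized discrete problems with $\varepsilon_h+\nu\beta$ in place of $\varepsilon_h$, provided that $\nu$ is small in the case of Theorem 4.

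## 7 Computation of global solutions

Let $W=\{w\in L^\infty(\omega):|w|\le M\}$ and define
$$E(w)=\int_{-M}^MJ_s(\beta\chi_{\{w>s\}})\,ds=\hat F(w)+\frac\beta2\int_\omega(w^2-M^2)\,dx,\qquad\hat F(w)=\int_{-M}^MF(\beta\chi_{\{w>s\}})\,ds.$$
The functional $\hat F$ is the continuous analogue of the Lovász extension. We first show that its subgradients can be approximated with a number of adjoint states that does not depend on any mesh.

Fix an integer $m\ge1$ and $\varepsilon\ge0$. Suppose that for each $v\in U_{\rm ad}$ we can compute $\tilde\varphi_v\in W$ with $\|\tilde\varphi_v-\varphi_v\|_{L^\infty(\omega)}\le\varepsilon$.

Given $w\in W$, split $\omega$ into measurable, possibly empty, sets $D_1,\dots,D_m$ with $|D_i|\le2|\omega|/m$, such that $w(x)\ge w(x')$ whenever $x\in D_i$, $x'\in D_{i'}$ and $i<i'$. This is possible because Lebesgue measure has no atoms. Put
$$v_0=0,\qquad v_i=\beta\chi_{D_1\cup\dots\cup D_i},\qquad g=\tilde\varphi_{v_i}\ \text{ in }D_i\quad(1\le i\le m),\tag{7.1}$$
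and let $\eta=\varepsilon+2C_0\beta|\omega|/m$.

**Lemma 7** *Under (A4), for all $w'\in W$,*
$$\hat F(w')\ge\hat F(w)+\beta\int_\omega g(w'-w)\,dx-\beta\eta\|w'-w\|_1.\tag{7.2}$$

*Proof* Let $v=\beta\chi_{\{w>s\}}$ and $u\in U_{\rm ad}$. By the ordering of the sets $D_i$, there is an index $i_0\ge1$ with $v_{i_0-1}\le v\le v_{i_0}$.

Pass from $v$ to $u\vee v$ by raising the control successively on $D_{i_0},D_{i_0+1},\dots,D_m$. While it is being raised on $D_i$, the control is at most $v_i$. By (3.1), its adjoint state is at least $\varphi_{v_i}\ge g-\eta$ on $D_i$. Hence
$$F(u\vee v)-F(v)\ge\int_\omega(g-\eta)(u-v)^+dx.$$

Next pass from $v$ to $u\wedge v$ by lowering the control successively on $D_{i_0},D_{i_0-1},\dots,D_1$. While it is being lowered on $D_i$, the control is at least $v_{i-1}$. By (3.1) and (2.3), its adjoint state is at most $\varphi_{v_{i-1}}\le g+\eta$ on $D_i$. Hence
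$$F(u\wedge v)-F(v)\ge-\int_\omega(g+\eta)(v-u)^+dx.$$

Adding these inequalities and using (3.2) gives
$$F(u)-F(v)\ge\int_\omega g(u-v)\,dx-\eta\|u-v\|_1.$$
To conclude, take $u=\beta\chi_{\{w'>s\}}$ and integrate over $s\in(-M,M)$. ∎

**Theorem 6** *Under (A4), the functional $\hat F$ is convex on $W$. The function $\Phi$ is the unique minimizer of the strongly convex functional $E$, and*
$$E(w)\ge E(\Phi)+\frac\beta2\|w-\Phi\|_2^2\quad\forall w\in W.\tag{7.3}$$

*Proof* Let $w=(1-\theta)w^0+\theta w^1$ with $0\le\theta\le1$. Apply (7.2) with $\varepsilon=0$ to $w'=w^0$ and $w'=w^1$, and take the convex combination of the two inequalities. The terms containing $g$ cancel, and letting $m\to\infty$ proves convexity. By Theorem 1, $\beta\chi_{\{\Phi>s\}}$ minimizes $J_s$ for every $s$. So $\Phi$ minimizes $E$, and (7.3) follows from strong convexity. ∎

We now apply the subgradient method, with the step sizes of [18]. The passage from $E$ to a single value of $\mu$ follows the argument used for finite ground sets in [2].

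**Algorithm 7.1** Set $w_1=0$. For $k=1,\dots,m^2$:

1. Compute the controls $v_{k,1},\dots,v_{k,m}$ and the function $g_k$ given by (7.1) for $w=w_k$.
2. Set $w_{k+1}=(1-\theta_k)w_k-\theta_kg_k$, with $\theta_k=2/(k+1)$.

**Theorem 7** *Assume (A4) and put $\delta=(2\eta^2+16M^2/m^2)^{1/2}$. Algorithm 7.1 requires $m^3$ approximate adjoint states, and*
$$\|w_{m^2+1}-\Phi\|_2\le|\omega|^{1/2}\delta,$$
$$\min_{k,i}J_\mu(v_{k,i})\le\min_{u\in U_{\rm ad}}J_\mu(u)+3\beta|\omega|\delta\qquad\text{for every }\mu\in[0,M].$$
*For $\mu\ge M$ the control $0$ is a global solution. In particular, $\varepsilon=O(1/m)$ gives $\delta=O(1/m)$.*

*Proof* The assertion for $\mu\ge M$ follows from (2.2). All iterates belong to $W$. Put
$$d_k=w_k+g_k,\qquad e_k=\|w_k-\Phi\|_2^2,\qquad\Delta_k=\frac{E(w_k)-E(\Phi)}\beta.$$
Then $w_{k+1}=w_k-\theta_kd_k$ and $\|d_k\|_2^2\le4M^2|\omega|$. By (7.3), $\Delta_k\ge e_k/2$. Using (7.2) with $w'=\Phi$ and Young's inequality, we get
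$$\int_\omega d_k(w_k-\Phi)\,dx\ge\Delta_k+\frac{e_k}2-\eta|\omega|^{1/2}e_k^{1/2}\ge\frac{\Delta_k+e_k}2-\eta^2|\omega|.$$
Therefore
$$e_{k+1}\le(1-\theta_k)e_k-\theta_k\Delta_k+2\theta_k\eta^2|\omega|+4M^2|\omega|\theta_k^2.$$
Multiplication by $k(k+1)$ gives
$$k(k+1)e_{k+1}+2k\Delta_k\le(k-1)ke_k+4k\eta^2|\omega|+16M^2|\omega|.$$
Summing over $k=1,\dots,m^2$ and dividing by $m^2(m^2+1)$, we obtain
$$e_{m^2+1}+\min_k\Delta_k\le|\omega|\delta^2.$$
This proves the first estimate.

Choose $k$ with $\Delta_k\le|\omega|\delta^2$ and let $r(s)=J_s(\beta\chi_{\{w_k>s\}})-\min J_s$. This function is nonnegative, vanishes for $s\ge M$, and satisfies $\int_{-M}^Mr\,ds=\beta\Delta_k$. So for each $\mu\in[0,M]$ there is $s\in[\mu,\mu+\delta]$ with $r(s)\le\beta|\omega|\delta$. For $v=\beta\chi_{\{w_k>s\}}$ we have
$$J_\mu(v)-J_\mu(u_\mu)=J_s(v)-J_s(u_\mu)+(\mu-s)\big(j(v)-j(u_\mu)\big)\le2\beta|\omega|\delta.$$
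Some $v_{k,i}$ satisfies $\|v_{k,i}-v\|_1\le2\beta|\omega|/m$. Since $|\varphi_u+\mu|\le2M$, replacing $v$ by $v_{k,i}$ increases the cost by at most $4M\beta|\omega|/m\le\beta|\omega|\delta$. ∎

*Remark 7* In the setting of Section 5 the algorithm is finite dimensional. Take piecewise constant controls and $h$ a sufficiently small multiple of $1/m$, and let $\tilde\varphi_v$ be $\tilde\varphi_h(v)$ truncated to $[-M,M]$. Then $\varepsilon=\varepsilon_h=O(1/m)$.

The iterates are constant on each set $T\cap\omega$ and on $\omega\setminus\Omega_h$, and these pieces have measure at most $|\omega|/m$. The sets $D_i$ are obtained by sorting and grouping the pieces. Selecting the best $v_{k,i}$ by means of $\tilde F_h+\mu j$ adds at most $\beta|\omega|\varepsilon_h$ to the error.

Thus, under (A4), globally $\epsilon$-optimal controls for all $\mu\ge0$ are obtained from $O(\epsilon^{-3})$ discrete state and adjoint equations, each with $O(\epsilon^{-n})$ unknowns.

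## A Appendix: proof of Lemma 5

We begin with an auxiliary statement. Its proof is the density argument that underlies the sharp form of Sard's theorem in [3].

**Lemma 8** *Let $d\ge2$, let $X\subset\mathbb R^d$ be bounded, and let $g:X\to\mathbb R$ satisfy $|g(x)-g(x')|\le C|x-x'|^d$. Then $|g(X)|=0$.*

*Proof* Extending $g$ by continuity, we may assume that $X$ is compact. For every cube $Q$, the set $g(X\cap Q)$ has diameter at most $C|Q|$. Hence $g$ maps null subsets of $X$ to null sets.

Fix an integer $k$. Call a dyadic cube of side at most one *full* if each of its $k^d$ congruent subcubes meets $X$. By the Lebesgue density theorem, almost every point of $X$ lies in a full cube.

Let $Q$ be a full cube of side $r$. Any two points of $X\cap Q$ are joined by a chain of points of $X$ with at most $Ck$ steps, each of length at most $Cr/k$. So $g(X\cap Q)$ has diameter at most $Ck^{1-d}|Q|$. The maximal full cubes have disjoint interiors and lie in a fixed bounded set. Summing over them gives $|g(X)|\le Ck^{1-d}$, and we let $k\to\infty$. ∎

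*Proof of Lemma 5* Put $H_\mu=D^2\psi_\mu(x_\mu)$. Taylor's formula gives
$$\Big|\psi_\mu(x)-\tfrac12H_\mu(x-x_\mu)\cdot(x-x_\mu)\Big|\le C|x-x_\mu|^3\quad\forall x\in B,\ \mu\in I.\tag{A.1}$$
Together with (4.1), this implies
$$|\mu-\mu'|\le C|x_\mu-x_{\mu'}|^2\quad\forall\mu,\mu'\in I.\tag{A.2}$$
In particular the points $x_\mu$ are distinct, so $g(x_\mu)=\mu$ defines a function. If $n\le2$, Lemma 8 with $d=2$ completes the proof.

Let $n=3$. For the parameters with $H_\mu=0$, (4.1) and (A.1) give $|\mu-\mu'|\le C|x_\mu-x_{\mu'}|^3$. These parameters form a null set, by Lemma 8 with $d=3$.

For a unit vector $e$, let $\Pi_e$ be the orthogonal projection onto $e^\perp$. If $H_\mu\ne0$, there are a sign $\sigma$, an integer $k\ge1$ and a vector $e$ in a fixed countable dense subset of the unit sphere such that
$$\sigma H_\mu\xi\cdot\xi\ge\frac{|\xi|^2}k\qquad\text{whenever }|\Pi_e\xi|\le\frac{|\xi|}k.\tag{A.3}$$
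Split the parameters with $H_\mu\ne0$ into countably many classes, so that in each class $(\sigma,k,e)$ is fixed and the points $x_\mu$ have mutual distances less than $1/(2Ck)$, where $C$ is the constant in (A.1).

Take $\mu\ne\mu'$ in one class and put $\xi=x_{\mu'}-x_\mu$. Suppose that $|\Pi_e\xi|\le|\xi|/k$. Then (A.1) and (A.3) show that both $\sigma\psi_\mu(x_{\mu'})$ and $\sigma\psi_{\mu'}(x_\mu)$ are at least $|\xi|^2/(2k)-C|\xi|^3>0$. But by (4.1) these two numbers have opposite signs. Hence $|\xi|<k|\Pi_e\xi|$, and (A.2) gives
$$|\mu-\mu'|\le Ck^2|\Pi_ex_\mu-\Pi_ex_{\mu'}|^2.$$
Lemma 8, applied in the plane $e^\perp$, shows that each class has measure zero. Therefore $|I|=0$. ∎
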